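\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tN}{\widetilde{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\ini}{in}

\begin{document}

\title[$L$-cumulants beyond independence]{$L$-cumulants beyond independence:
flattening ranks and the third secant variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zwiernik showed that independence is equivalent to the vanishing of mixed
$L$-cumulants. We extend this rank-one statement to higher rank. First we
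characterize the partition lattices whose cumulants lower the rank of a flattening
by exactly one. Then we show that $L$-cumulants degenerate the variety of tensors of
border rank at most three flatly to the secant line variety of a toric variety. As a
result, the third secant variety of every Segre product is normal and
Cohen--Macaulay and has rational singularities. For an arbitrary number of factors
this was known for the second secant variety. The same conclusion follows for the
general Markov model on any tree with at most three hidden states.
\end{abstract}
\maketitle

\section{Introduction}

Cumulants turn the independence model into a linear space. One may therefore hope
that they remove one hidden state from any model with hidden variables. For binary
hidden variables the $L$-cumulants of Zwiernik \cite{Z} do this: a mixture of two
product distributions gets a monomial parametrization. In this paper we study what
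happens with more hidden states.

Let $X=(X_1,\ldots,X_n)$, where $n\geq2$ and $X_i$ takes $r_i\geq 2$ values. Let
$\Omega_i$ be the set of symbols $X_i,X_i^2,\ldots,X_i^{r_i-1}$, which we call the
\textit{factor} $i$, and let $\Omega=\bigcup_i\Omega_i$. Denote by $\cA$ the family
of subsets of $\Omega$ that meet each factor at most once. The moments
$\mu_I=\mathbb{E}[\prod_{s\in I}s]$, $I\in\cA$, are linear coordinates on
$V=\C^{r_1}\otimes\cdots\otimes\C^{r_n}$. We work on the affine chart
$U=\{\mu_\emptyset=1\}$ of $\PP(V)$.

A \textit{partition lattice} $L$ is a set of partitions of $[n]$ that contains the
finest and the coarsest partition and is a lattice under refinement. Restricting its
elements to the factors met by $I\in\cA$ gives a set $L(I)$ of partitions of $I$. We
always assume the product condition (C0) of \cite[Section 4]{Z}, under which the
\textit{$L$-cumulants} $\ell_I$ are determined by
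\begin{equation}\label{eq:mc}
\mu_I\quad=\quad\sum_{\pi\in L(I)}\prod_{C\in\pi}\ell_C,
\qquad \emptyset\neq I\in\cA .
\end{equation}
They are polynomial coordinates on $U$. Each power of $X_i$ is treated here as a
single variable, which for binary $X$ is exactly the definition in \cite{Z}. The
lattice of all partitions gives classical cumulants. If $T$ is a tree with leaves
$[n]$, the partitions whose blocks span disjoint subtrees give \textit{tree
cumulants}.

The central result on $L$-cumulants is \cite[Theorem 5.2]{Z}: the blocks of
$\pi_0\in L$ are independent if and only if $\ell_I=0$ whenever $I$ is not contained
in one block. When $\pi_0$ has two blocks, this describes the tensors with a
flattening of rank one. When $\pi_0$ has $n$ blocks, it describes the Segre variety
$\sigma_1$, where $\sigma_k\subseteq\PP(V)$ is the closure of the mixtures of $k$
product distributions. We extend both cases.
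\begin{itemize}
\item[(A)] We find the necessary and sufficient condition on $L$ for the matrix of
mixed $L$-cumulants always to have rank one less than the flattening
(Theorem~\ref{th:rank}).
\item[(B)] For all $n$ and $r_1,\ldots,r_n$ we find the tangent cone of $\sigma_3$
along $\sigma_1$, as a scheme, and prove that $\sigma_3$ has rational singularities
(Theorem~\ref{th:main}). This is our main result.
\item[(C)] We deduce that every general Markov model with at most three hidden states
has rational singularities (Theorem~\ref{th:tree}).
\end{itemize}

The rank identity in (A) was obtained for binary tree cumulants by Zwiernik and Smith
\cite[Appendix D]{ZS}, who state it for rank two, and for $n=2$ in
\cite[Section 4.1]{CCMRZ}. Our contribution there is the characterization.

The closest predecessor of (B) is the theorem of Micha{\l}ek, Oeding and Zwiernik
\cite[Theorem 7.10]{MOZ}. They used $L$-cumulants to show that $\sigma_2$ is covered
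by normal toric varieties, and so has rational singularities. For $\sigma_3$, normal
forms \cite{BL}, set-theoretic equations \cite{Qi} and a smooth model \cite{JJ} are
known for all $n$. Landsberg and Weyman \cite{LW} proved that $\sigma_3$ is
arithmetically Cohen--Macaulay for $n=3$, and \cite{O} lists further special formats.
Normality of third secant varieties is known for sufficiently positive embeddings
\cite{CLPS,CP}, but that hypothesis excludes varieties containing lines, and hence all
Segre embeddings. To our knowledge, neither normality nor the Cohen--Macaulay property
of $\sigma_3$ was known for general $n$. Like that of \cite{MOZ}, our result concerns
the projective variety. It gives the local form of \cite[Conjecture 1.1]{O} for
$\sigma_3$, and we make no claim about the vertex of the affine cone over $\sigma_3$.

Section \ref{sec:basic} collects the tools. Flattenings are treated in Section
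\ref{sec:rank}, the third secant variety in Section \ref{sec:secant}, and tree models
in Section \ref{sec:tree}.

\section{Basic combinatorics and algebra}\label{sec:basic}

Edmonds' theorem \cite{Ed} says that a nonnegative weighting of the edges of a
loopless multigraph is a convex combination of matchings if the weight at each vertex
is at most $1$ and the weight inside each set of $2j+1$ vertices is at most $j$.

\begin{lem}\label{lem:graph}
Let a loopless multigraph have $2k$ edges and all degrees at most $k$. Then its edges
can be partitioned into sets of two kinds: two disjoint edges, or a triangle together
with an edge disjoint from it.
\end{lem}
\begin{proof}
We use induction on $k$. Suppose that a set $Q$ of three vertices spans $h>k$ edges.
All three sides occur, because any two sides share a vertex. At most $3k-h<2k$ edges
meet $Q$, so some edge is disjoint from $Q$. Remove it and a triangle on $Q$. The
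degrees in $Q$ are now at most $k-2$, and the others are at most $2k-h-1\leq k-2$.

If there is no such $Q$, the constant weighting $1/k$ is a convex combination of
matchings. Each of them covers all vertices of degree $k$, and their average size is
two. If none has size two, one has size at most one, so there are at most two vertices
of degree $k$, and another has size at least three. In either case some two disjoint
edges cover all vertices of degree $k$. Remove them.
\end{proof}

A variety $Z$ has \textit{rational singularities} if it is normal and
$R^if_*\mathcal{O}=0$ for $i>0$, where $f$ is a resolution. This is an open
condition, it implies that $Z$ is Cohen--Macaulay, and it passes to products. We need
the following facts.
\begin{itemize}
\item[(R1)] Rational singularities pass to rings of invariants of reductive groups
\cite{Bo}.
\item[(R2)] If a Cartier divisor has a rational singularity at a point, then so does
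the ambient variety \cite{El}.
\item[(R3)] A subalgebra of a polynomial ring whose initial algebra is a normal affine
semigroup ring is finitely generated and has rational singularities \cite{CHV}.
\item[(R4)] Let a connected reductive group act rationally on a domain. If the ring of
invariants of a maximal unipotent subgroup is finitely generated and has rational
singularities, then the same holds for the domain \cite{Po}.
\item[(R5)] A finitely generated positively graded domain of positive dimension has
rational singularities if and only if it is Cohen--Macaulay, it has rational
singularities away from the vertex, and its top local cohomology lies in negative
degrees \cite{Fl,Wa}. For a Cohen--Macaulay ring the last condition means that the
Hilbert series has negative degree.
\end{itemize}

\section{$L$-cumulants and ranks of flattenings}\label{sec:rank}

Fix a split $A|B$ of $[n]$. Let $I$ and $J$ range over the members of $\cA$ supported
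on $A$ and on $B$, respectively, and put
$$
F_{A|B}=[\mu_{I\cup J}]_{I,J},\qquad
K_{A|B}=[\ell_{I\cup J}]_{I,J\neq\emptyset}.
$$
Up to a change of bases, $F_{A|B}$ is the joint probability matrix of $X_A$ and $X_B$.
A \textit{marked} partition has one distinguished block. For marked partitions
$\pi,\nu$ of disjoint sets, $\pi*\nu$ is their union with the two marked blocks
merged.

\begin{defn}
The split $A|B$ is a \textit{cut} of $L$ if one can assign sets $L^\bullet(I)$ and
$L^\bullet(J)$ of marked partitions to the nonempty $I\subseteq A$ and $J\subseteq B$
so that always
$$
L(I\cup J)=\{\pi|\nu:\pi\in L(I),\ \nu\in L(J)\}\ \cup\
\{\pi*\nu:\pi\in L^\bullet(I),\ \nu\in L^\bullet(J)\}.
$$
\end{defn}

\begin{thm}\label{th:rank}
The following are equivalent:
\begin{itemize}
\item[(i)] $A|B$ is a cut of $L$;
\item[(ii)] $F_{A|B}=Z_A\,\mathrm{diag}(1,K_{A|B})\,Z_B^{T}$ for some unitriangular
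matrices $Z_A,Z_B$ of polynomials on $U$;
\item[(iii)] $\rank F_{A|B}=1+\rank K_{A|B}$ at every point of $U$;
\item[(iv)] the equality in (iii) holds wherever $\rank K_{A|B}\leq 1$.
\end{itemize}
\end{thm}
\begin{proof}
Assume (i). Put $Z_A[I,\emptyset]=\mu_I$. For $I'\neq\emptyset$ let $Z_A[I,I']$ be the
sum, over $\pi\in L^\bullet(I)$ with marked block $I'$, of the product of the $\ell_C$
over the unmarked blocks $C$. This is $0$ unless $I'\subseteq I$. It is $1$ for
$I'=I$, because $L(I\cup J)$ contains the one-block partition. Define $Z_B$ in the
same way. Then (ii) is a restatement of \eqref{eq:mc}. Clearly
(ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

Assume (iv). Keep the cumulants supported on one side as indeterminates, and set
$\ell_{I\cup J}=\lambda u_Iv_J$ with new indeterminates $\lambda,u_I,v_J$. The Schur
complement $E=[\mu_{I\cup J}-\mu_I\mu_J]_{I,J\neq\emptyset}$ then has rank at most one
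and vanishes for $\lambda=0$. By \eqref{eq:mc}, the vanishing says that the partitions
in $L(I\cup J)$ with no block meeting both sides are exactly the $\pi|\nu$.

Fix singletons $i$ on the side $A$ and $j$ on the side $B$. Let $L^\bullet(I)$ consist
of the marked $\pi$ with $\pi*j\in L(I\cup j)$. Then $E_{Ij}=\lambda v_jP_I$, where
$P_I$ is the sum over $L^\bullet(I)$ of $u_{I'}\prod\ell_C$, with $I'$ the marked
block and $C$ the unmarked ones. Define $L^\bullet(J)$ and $Q_J$ symmetrically. Since
$E_{ij}=\lambda u_iv_j$, the relation $E_{IJ}E_{ij}=E_{Ij}E_{iJ}$ gives
$E_{IJ}=\lambda P_IQ_J$. No cancellation occurs in \eqref{eq:mc}. Hence no partition
in $L(I\cup J)$ has two blocks meeting both sides, and those with one such block are
exactly the $\pi*\nu$.
\end{proof}

For tree cumulants, the case $K_{A|B}=0$ recovers \cite[Theorem 5.2]{Z}, because every
tree partition is a meet of edge splits and these are cuts by the next result. It also
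shows that no lattice does better than a tree.

\begin{cor}
Every edge split of a tree $T$ is a cut of its lattice of tree partitions. Conversely,
the cuts of any $L$ are among the edge splits of a single tree.
\end{cor}
\begin{proof}
At most one block of a tree partition spans a given edge. So we may take for
$L^\bullet(I)$ the marked partitions whose subtrees stay disjoint when the marked one
is extended to that edge. Conversely, a cut $A'|B'$ lies in $L$. If $A|B$ is another
cut, then $A'$ or $B'$ is contained in $A$ or in $B$. Splits that are pairwise
compatible in this sense come from one tree \cite[Theorem 3.1.4]{SS}.
\end{proof}

\section{$L$-cumulants for the third secant variety}\label{sec:secant}

In this section $L$ contains all splits $i|([n]\setminus i)$, as is the case for
classical and tree cumulants. By \cite[Proposition 5.4]{Z}, adding constants to the
variables $s\in\Omega$ then shifts the $\ell_s$ and fixes every $\ell_I$ with
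$|I|\geq2$. The variety $\sigma_3\cap U$ is the closure of the set of points
\begin{equation}\label{eq:mix}
\mu_I=p_0\xi_0^I+p_1\xi_1^I+p_2\xi_2^I,\qquad \xi_j\in\C^\Omega,\quad p_0+p_1+p_2=1,
\end{equation}
where $\xi^I=\prod_{s\in I}\xi_s$. It is stable under these translations. In
$L$-cumulants it is therefore a product $\C^\Omega\times Z$, where $Z$ has coordinates
$\ell_I$, $|I|\geq2$. The origin of $Z$ corresponds to $\sigma_1$.

Let $Y$ be the projective toric variety parametrized by the monomials $\xi^I$ with
$I\in\cA$, $|I|\geq2$. Its cone is the local model of $\sigma_2$ in \cite{MOZ}.

\begin{thm}\label{th:main}
For all $n\geq2$ and $r_1,\ldots,r_n\geq2$ the following hold.
\begin{itemize}
\item[(i)] The tangent cone of $Z$ at the origin is, as a scheme, the affine cone over
the secant line variety of $Y$.
\item[(ii)] This affine cone has rational singularities.
\item[(iii)] The variety $\sigma_3(\PP^{r_1-1}\times\cdots\times\PP^{r_n-1})$ has
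rational singularities. In particular it is normal and Cohen--Macaulay.
\end{itemize}
\end{thm}

Part (i) should be compared with \cite[Theorem 3.1]{CR}, where a secant variety of a
tangential projection appears as a component of the reduced tangent cone. Our proof
bounds the leading terms of functions on $Z$ from above, shows that the bound is
attained on the secant variety of $Y$, and then reads off the singularities from the
algebra of leading terms.

\subsection{Leading terms}

Take $(\xi_0,\xi_1,\xi_2)=(0,b,c)$ and $(p_1,p_2)=(p,q)$ in \eqref{eq:mix}. This
identifies $R=\C[Z]$ with a subalgebra of $\C[p,q,b,c]$. Let $H$ be the span of the
$b^I$ with $I\in\cA$, $|I|\geq2$. For $g\in H$ put
$$
t_g=p\,g(b)+q\,g(c),\qquad\theta_g=p\,g(b)-q\,g(c),
$$
and write $t_I$ for $t_{b^I}$. The $t_g$ generate the coordinate ring $S$ of the cone
over the secant variety of $Y$. By \eqref{eq:mc}, $\ell_I$ equals $t_I$ plus terms of
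higher degree in $(p,q)$. The \textit{leading term} of a nonzero polynomial is its
term $p^mq^kG(b,c)$ with least $m+k$ and, among those, least $k$. We write $\ini(R)$
and $\ini(S)$ for the algebras spanned by the leading terms.

The \textit{$b$-degree} of $G(b,c)$ in the factor $i$ is its degree in the variables
$b_s$, $s\in\Omega_i$, and likewise for $c$. The \textit{orders} of $G$ are its orders
of vanishing along $b=0$, $c=0$ and $b=c$. Let $W(m,k;o_1,o_2,o_3)$ be the space of
polynomials with all $b$-degrees at most $m$, all $c$-degrees at most $k$, and orders
at least $o_1,o_2,o_3$. Define
$$
\tN_{m,k}=W(m,k;2m,2k,2k),\qquad \tN=\bigoplus_{m\geq k\geq0}p^mq^k\tN_{m,k}.
$$
Let $\iota$ exchange $(p,b)$ with $(q,c)$. We call a polynomial \textit{symmetric} or
\textit{skew} if $\iota$ multiplies it by $1$ or $-1$. Let $N\subseteq\tN$ be the
subalgebra in which the terms with $m=k$ are required to be symmetric. The next lemma
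adapts a filtration argument of Feigin and Stoyanovsky \cite{FS}.

\begin{lem}\label{lem:upper}
We have $\ini(R)\subseteq N$.
\end{lem}
\begin{proof}
Write a nonzero $F\in R$ as a polynomial in the moments and homogenize it to degree
$d$ using $\mu_\emptyset$. Polarization gives a polynomial $P$, symmetric in $d$
points of $\C^\Omega$ and of degree at most one in each factor of each point. The
value of $F$ at \eqref{eq:mix} is
$\sum_\nu\binom{d}{\nu}p_0^{\nu_0}p_1^{\nu_1}p_2^{\nu_2}P_\nu$, where $P_\nu$ is $P$
with $\nu_j$ arguments equal to $\xi_j$. Each $P_\nu$ is invariant under a common
translation of the $\xi_j$, because $F$ is.

Let $\nu=(\nu_0,m,k)$ be lexicographically largest with $P_\nu\neq0$. By symmetry
$\nu_0\geq m\geq k$. The leading term of $F$ is a multiple of $p^mq^kP_\nu(0,b,c)$. It
satisfies the degree bounds, and it is symmetric if $m=k$.

It remains to show that for $i<j$ the polynomial $P_\nu$ vanishes to order $2\nu_j$
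along $\xi_i=\xi_j$. Put $h=\nu_i+\nu_j$ and keep the other $d-h$ arguments fixed. Let
$\phi(a)$ be $P$ with $a$ of these $h$ arguments equal to $\xi+\varepsilon v$ and
$h-a$ equal to $\xi$. The coefficient of $\varepsilon^r$ in $\phi(a)$ is a symmetric
form of degree $r$ in $h$ variables, evaluated at a $0/1$ vector with $a$ ones. So it
is a polynomial in $a$ of degree at most $r$. By the choice of $\nu$, we have
$\phi(a)=0$ for $0\le a<\nu_j$ and for $h-\nu_j<a\leq h$. These are $2\nu_j$ distinct
values, so the coefficients with $r<2\nu_j$ vanish identically.
\end{proof}

\subsection{Spanning monomials}

The \textit{atoms} are $b_s$, $c_s$, $e_s=b_s-c_s$ and $w_{st}=b_sc_t-b_tc_s$, for
distinct $s,t\in\Omega$. A \textit{monomial} is a product of atoms. If it has
$n_b,n_c,n_e,n_w$ atoms of the four kinds, its orders are $n_b+n_w$, $n_c+n_w$ and
$n_e+n_w$. Its $b$-degree in a factor is the number of $b$-, $e$- and $w$-atoms
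involving that factor, and similarly for $c$. For every linear combination $z$ of the
vectors $b$ and $c$ we have
\begin{equation}\label{eq:pl}
z_rw_{st}\quad=\quad z_tw_{sr}-z_sw_{tr}.
\end{equation}

The group $\Gamma=\prod_i\mathrm{GL}(\C^{\Omega_i})$ preserves all the spaces $W$. Let
the index $i$ also stand for the first element of $\Omega_i$. If $r_i\geq3$, let $D_i$
be the $w$-atom on the first two elements of $\Omega_i$. The invariants of a maximal
unipotent subgroup of $\Gamma$ in $\C[b,c]$ form the polynomial ring in the
$b_i,c_i,D_i$. A monomial is \textit{principal} if it uses only
$b_i,c_i,e_i,w_{ij},D_i$.

\begin{lem}\label{lem:span}
Every highest weight vector in $W(m,k;o_1,o_2,o_3)$ is a linear combination of
principal monomials lying in that space.
\end{lem}
\begin{proof}
Such a vector is $D^\delta G_0$, with $G_0$ homogeneous of some degree $l_i$ in each
pair $(b_i,c_i)$. The degree bounds say exactly that
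\begin{equation}\label{eq:div}
G_0=G_1\prod_ib_i^{\beta_i}c_i^{\gamma_i},\qquad
\beta_i=(l_i+\delta_i-k)_+,\quad\gamma_i=(l_i+\delta_i-m)_+,
\end{equation}
for a polynomial $G_1$. Orders are additive. So it suffices to write $G_1$ as a
combination of monomials of the same multidegree whose orders are at least those of
$G_1$.

Let $\mathrm{GL}_2$ act on the pairs $(b_i,c_i)$. By classical invariant theory its
highest weight vectors are spanned by the products $\omega\, b_{i_1}\cdots b_{i_r}$,
where $\omega$ is a product of some number $h$ of the $w_{ij}$. Choosing a basis among
these decomposes the polynomial ring into irreducible modules. The elements of such a
module are $\omega\hat\varphi$, where $\hat\varphi$ is the polarization of a binary
form $\varphi$ of degree $r$, evaluated at the pairs indexed by $i_1,\ldots,i_r$.

Each of the three orders is the lowest weight for a one-parameter subgroup of
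$\mathrm{GL}_2$. Hence every component of $G_1$ has orders at least those of $G_1$,
and the orders of $\omega\hat\varphi$ exceed those of $\varphi$ by $h$. The orders of
$\varphi(b,c)$ are the multiplicities of its factors $b$, $c$ and $b-c$. Keep these
factors, expand the remaining one in $b$ and $c$, and polarize. This gives the required
monomials.
\end{proof}

\begin{lem}\label{lem:peel}
If $m>k$, then $\tN_{m,k}=H\cdot\tN_{m-1,k}$.
\end{lem}
\begin{proof}
Both sides are $\Gamma$-stable, so it suffices to show that each monomial of
$\tN_{m,k}$ lies in the right side. After expanding surplus $e$- and $w$-atoms in $b$
and $c$, we may assume $n_e+n_w=2k$. Call a factor \textit{full} if its $b$-degree is
$m$, and let $f$ be the number of full factors. A full factor has a $b$-atom, since
$k<m$. We are done if we can remove at least two $b$-atoms, from distinct factors that
include all the full ones, leaving $n_b+n_w\geq2m-2$. The sum $\Sigma$ of all
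$b$-degrees satisfies
$$
fm\ \leq\ \Sigma\ \leq\ n_b+n_e+2n_w\ \leq\ n_b+n_w+2m-2 .
$$

\textit{Case $f\geq4$.} Here $n_b+n_w-f\geq (f-2)(m-1)\geq2m-2$, as needed.

\textit{Case $f=3$.} We are done unless $n_b+n_w=2m$. Then $\Sigma\leq4m-2$, so the
other factors have $b$-degree at most $m-2$. Some atom $c_r$ lies outside the full
factors. Otherwise, comparing their $b$- and $c$-degrees would give
$n_b-n_c\geq3(m-k)$, whereas $n_b-n_c\leq2(m-k)$. Since $3m>n_b+n_w$, there is also an
atom $e_s$ in a full factor or an atom $w_{st}$ joining two full factors. Use
$c_re_s=c_se_r+w_{sr}$, or \eqref{eq:pl} with $z=c$. All resulting monomials lie in
$\tN_{m,k}$. The one in which $w_{sr}$ replaces $c_re_s$ has three full factors and
$n_b+n_w=2m+1$. The others have exactly two full factors. The removal is possible in
each of them.

\textit{Case $f\leq2$.} We are done unless all $b$-atoms lie in one factor $i$. Then
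$2\leq 2(m-k)\leq n_b\leq m$, so $n_w\geq m>k$ and some atom $w_{st}$ avoids the factor
$i$. The other factors have $b$-degree at most $k$. If $n_c+n_w>2k$, substitute
$w_{st}=b_te_s-b_se_t$. If $n_c+n_w=2k$, then $n_b-n_c\geq2(m-k)$, so the $c$-degree in
the factor $i$ is at most $m-2(m-k)<k$. In this case apply \eqref{eq:pl} with $z=b$ and
$r\in\Omega_i$. Either way the new monomials lie in $\tN_{m,k}$ and have $b$-atoms in
exactly two factors, so the removal is possible.
\end{proof}

\subsection{Lifting leading terms}

We turn to $m=k$. We cut an element of $\tN_{k,k}$ into $k$ parts, allowing some parts
to vanish too little along $b=c$ and others too much, and then let them compensate each
other. For $o\geq0$ put
$$
H_o=\{G\in W(1,1;2,2,o):\ \iota G=(-1)^oG\}.
$$
Give the elements of $pqH_o$ \textit{charge} $o-2$, the $\theta_g$ charge $-1$, and the
$t_g$ charge $0$. A \textit{charged product} is a product of such elements, and its
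charge is the sum of their charges. It is symmetric or skew according to the parity of
its charge. Let $C_j$ be the span of the charged products of charge at least $j$. This
space is $\Gamma$-stable.

We keep track of polynomials by graphs, as Raicu \cite{Ra} does for $\sigma_2$. Put
$a_i=b_i+c_i$, $x_i=b_ic_i$ and $y_{ij}=b_ic_j+b_jc_i$ for $i\neq j$. The
\textit{pieces} are the symmetric polynomials $a_i,x_i,y_{ij}$ and the skew polynomials
$e_i,D_i,w_{ij}$.

\begin{defn}
A \textit{diagram of size $k$} is a product of pieces, at most $k$ of which involve any
one factor, in which $2k$ pieces of the kinds $x,D,y,w$ are designated as
\textit{links}. All pieces $y_{ij}$ and $w_{ij}$ must be links. The remaining pieces
are \textit{loose}.
\end{defn}

\begin{lem}\label{lem:diag}
A principal monomial in $W(k,k;2k,2k,o)$ is a linear combination of diagrams of size
$k$ with at least $o$ skew pieces. Every such diagram $G$ satisfies
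$(pq)^kG\in C_{o-2k}$.
\end{lem}
\begin{proof}
Merge pairs $b_ic_i$ into $x_i$ as long as possible. Each factor is then involved at
most $k$ times. Choose up to $2k$ links among the $w$, $D$ and $x$. If there are too
few, the orders guarantee enough pairs $b_ic_j=(y_{ij}+w_{ij})/2$, with $i\neq j$, to
supply the rest. Replace each surplus $w_{ij}$ by $(e_ia_j-a_ie_j)/2$, and each
remaining $b_i$ or $c_i$ by $(a_i\pm e_i)/2$. This proves the first claim.

The links of a diagram form a multigraph on $[n]$, where each link $x_i$ or $D_i$ joins
$i$ to a new vertex of its own. Apply Lemma \ref{lem:graph} to it. Each loose piece
involves only one factor, so the loose pieces can be distributed among the parts. The
diagram thus becomes a product of diagrams of size one, and of diagrams of size two
whose links are a triangle and a disjoint link $u$. A diagram of size one with exactly
$o$ skew pieces lies in $H_o$. So the second claim holds for diagrams without
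triangles, and it remains to treat size two with a triangle on $1,2,3$, say.

The identities
$$
y_{12}y_{13}=w_{12}w_{13}+2x_1y_{23},\qquad
y_{12}w_{13}w_{23}=x_1w_{23}^2+x_2w_{13}^2-x_3w_{12}^2
$$
do not lower the number of skew pieces, and the terms containing $x$ have no triangle.
So we may assume that the triangle is $w_{12}w_{23}w_{31}$. A loose piece must lie in a
factor $r\notin\{1,2,3\}$. If it is $x_r$ or $D_r$, make it a link and replace $w_{12}$
by $(e_1a_2-a_1e_2)/2$. If it is $z_r=a_r$ or $z_r=e_r$, apply \eqref{eq:pl} to
$z_rw_{12}$. Both moves give diagrams with no triangle and the same number of skew
pieces. If there is no loose piece, use
$$
pq\,w_{12}w_{23}w_{31}\quad=\quad
w_{12}t_{23}t_{31}+w_{23}t_{31}t_{12}+w_{31}t_{12}t_{23}.
$$
This is the expansion of $\sin(\alpha+\beta+\gamma)=0$ for the oriented angles between
the three vectors $(\sqrt p\,b_i,\sqrt q\,c_i)$. Each $w_{ij}u$ is a diagram of size
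one with two fewer skew pieces, which gives the required charge.
\end{proof}

\begin{lem}\label{lem:exch}
If $o\geq3$, then $H_o\cdot H\subseteq H_{o-1}\cdot H$.
\end{lem}
\begin{proof}
By $\Gamma$-stability and Lemmas \ref{lem:span} and \ref{lem:diag}, it suffices to
treat $Gg$, where $g=b^I$ and $G$ is a diagram of size one with $o'\geq o$ skew pieces,
$o'\equiv o \bmod 2$. Attach a skew loose piece to each symmetric link. Since
$o'\geq3$, this is possible and a skew loose piece $\eta$ is left over, in the factor
$i$, say. Thus
\begin{equation}\label{eq:aae}
G\quad=\quad\alpha\,\alpha'\,\eta\,\rho ,
\end{equation}
where the four terms involve disjoint sets of factors, and $\alpha,\alpha'$ each
contain one skew piece and vanish along $b=0$ and along $c=0$.

For polynomials $v,v'$ in $b$ write $v\wedge v'=v(b)v'(c)-v'(b)v(c)$ and
$v\odot v'=v(b)v'(c)+v'(b)v(c)$. Then $\eta=u\wedge u'$ and $g=z\hat g$, where each of
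$u,u',z$ is $1$ or a variable of the factor $i$, and $\hat g$ avoids that factor. From
$$
(u\wedge u')\,z\quad=\quad(u'\odot z)\,u-(u\odot z)\,u'
$$
we see that $Gg$ is a difference of two terms of the form
$\alpha\alpha'\rho\,(u'\odot z)\cdot u\hat g$. The part before the dot lies in
$H_{o-1}$, so we are done if $\deg(u\hat g)\geq2$.

Otherwise $u=1$, and $\hat g,z,u'$ are single variables. One of $\alpha,\alpha'$, say
$\alpha$, avoids the factor of $\hat g$. It is a combination of terms $v\wedge v'$,
where $v,v'$ are nonconstant products of variables from its factors. Since
$v\wedge v'=(1\wedge v')v-(1\wedge v)v'$, we are left with terms
$$
(1\wedge v')\,\alpha'\rho\,(u'\odot z)\cdot v\hat g .
$$
Here $v\hat g\in H$. The part before the dot lies in $H_{o-1}$, because $u'\odot z$ now
vanishes along $b=0$ and along $c=0$.
\end{proof}

\begin{lem}\label{lem:charge}
Every charged product of even nonnegative charge lies in $S$.
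\end{lem}
\begin{proof}
Write $G\in H_o$ as $\sum g(b)g'(c)$ with $g,g'\in H$. Direct expansion gives
$$
2pqG=\begin{cases}
\frac12\sum(t_gt_{g'}-\theta_g\theta_{g'})&\text{if $o=0$},\\
\sum\theta_gt_{g'}&\text{if $o$ is odd},\\
\sum t_gt_{g'}&\text{if $o\geq2$ is even}.
\end{cases}
$$
So we may assume that no term of the product has $o\leq1$. If $o\geq3$ and $g\in H$,
Lemma \ref{lem:exch} gives $Gg(b)=\sum G'g'(b)$ with $G'\in H_{o-1}$. Applying $\iota$
gives $-Gg(c)=\sum G'g'(c)$. Hence
\begin{equation}\label{eq:absorb}
pqG\cdot\theta_g\quad=\quad\sum pqG'\cdot t_{g'} .
\end{equation}
Since the charge is nonnegative, this relation removes all the $\theta_g$. The terms
with even $o$ now lie in $S$, and the number of terms with odd $o$ is even. Pair the
latter, write one member of each pair as a combination of products $\theta_gt_{g'}$,
and apply \eqref{eq:absorb} to the other.
\end{proof}

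\begin{prop}\label{prop:ini}
We have $\ini(R)=\ini(S)=N$, and Theorem \ref{th:main}(i) holds.
\end{prop}
\begin{proof}
By Lemmas \ref{lem:span} and \ref{lem:diag}, $(pq)^k\tN_{k,k}\subseteq C_0$. Let
$G\in\tN_{k,k}$ and $g\in H$. If $G$ is symmetric, only products of even charge are
needed to express $(pq)^kG$, so it lies in $S$. If $G$ is skew, only products of odd
positive charge are needed, so $(pq)^kG\theta_g\in S$. Both $t_g$ and $\theta_g$ have
leading term $pg$. Lemma \ref{lem:peel} therefore gives $N\subseteq\ini(S)$.

Filter $R$ by the ideals $R\cap(p,q)^d$. The associated graded ring $\mathrm{gr}\,R$
contains $S$. All these rings are graded by the degree in $(b,c)$, with
finite-dimensional components. By Lemma \ref{lem:upper}, in each degree
$$
\dim S\leq\dim\mathrm{gr}\,R=\dim\ini(R)\leq\dim N\leq\dim\ini(S)=\dim S .
$$
So equality holds throughout. In particular $\mathrm{gr}\,R=S$ is generated by the
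classes of the $\ell_I$. Hence the filtration is the one by powers of the maximal ideal
of the origin.
\end{proof}

\begin{exmp}
For four binary variables, $Y\subseteq\PP^{10}$. Counting by multidegree gives
$\dim\tN_{3,0}=150$ and $\dim\tN_{2,1}=134$. The cubics on $\PP^{10}$ form a space of
dimension $286$, so the tangent cone lies on exactly two independent cubics. This
agrees with the classical description of $\sigma_3((\PP^1)^4)$ as a complete
intersection of two $4\times4$ determinants, each of which has multiplicity three along
$\sigma_1$.
\end{exmp}

\subsection{Singularities}

The next proof identifies a Rees algebra with a ring of invariants, in the manner of
the Cox--Nagata rings of \cite{SX}.

\begin{lem}\label{lem:tN}
The algebra $\tN$ is finitely generated and has rational singularities.
\end{lem}
\begin{proof}
Let $\cR$ be the span of the elements $G\tau_1^{-o_1}\tau_2^{-o_2}\tau_3^{-o_3}$, where
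$o\in\mathbb{Z}^3$ and $G\in\C[b_i,c_i:i\in[n]]$ has orders at least $o$. By Lemma
\ref{lem:span}, this ring is generated by
$$
\tau_1,\quad\tau_2,\quad\tau_3,\quad b_i/\tau_1,\quad c_i/\tau_2,\quad e_i/\tau_3,\quad
w_{ij}/(\tau_1\tau_2\tau_3).
$$
Up to sign and division by $\tau_1\tau_2\tau_3$, these are the maximal minors of the
matrix with columns $(b_i,c_i)$, $\tau_2\tau_3(0,1)$, $\tau_1\tau_3(1,0)$ and
$\tau_1\tau_2(1,1)$. So $\cR$ is a quotient of the Pl\"ucker ring of
$\mathrm{Gr}(2,n+3)$. Both are domains of dimension $2n+3$, so they are isomorphic. The
grading of $\cR$ by $o$ and by the degrees $l_i$ in $(b_i,c_i)$ is equivalent to the
grading by columns. For a diagonal term order, the leading exponents of the Pl\"ucker
ring form a normal affine semigroup $\Lambda$ \cite[Chapter 11]{St}. Let
$\mathbf{b}_i,\mathbf{c}_i\in\Lambda$ be the leading exponents of $b_i/\tau_1$ and
$c_i/\tau_2$.

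Embed the unipotent invariants of $\tN$ in $\cR[p,q,D]$ by multiplying
$p^mq^kD^\delta G_0$ by $\tau^{-o}$, where $o=(2m-|\delta|,2k-|\delta|,2k-|\delta|)$.
Orders are additive, so \eqref{eq:div} means that $G_0\tau^{-o}$ is divisible in $\cR$
by $\prod_i(b_i/\tau_1)^{\beta_i}(c_i/\tau_2)^{\gamma_i}$. Hence the leading exponents
of the image are the tuples $(m,k,\delta,\lambda)$ such that $m\geq k\geq0$,
$\delta\geq0$, the degree of $\lambda$ is $(l,o)$ with $o$ as above, and
$$
\lambda-\sum_{i\in J}(l_i+\delta_i-k)\mathbf{b}_i
-\sum_{i\in J'}(l_i+\delta_i-m)\mathbf{c}_i\ \in\ \Lambda
\qquad\text{for all }J,J'\subseteq[n].
$$
These tuples are the lattice points of a rational polyhedral cone. Now apply (R3) and
(R4).
\end{proof}

Grade $N$, $\tN$ and $S$ by the degree in $(p,q)$.

\begin{lem}\label{lem:N}
The algebra $N$ is finitely generated and Cohen--Macaulay, and its top local cohomology
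lies in negative degrees.
\end{lem}
\begin{proof}
The ring $M=\bigoplus_k(pq)^k\tN_{k,k}$ is the ring of invariants of a torus acting on
$\tN$, so it has rational singularities by (R1). Let $M^+$ and $M^-$ be its symmetric
and skew parts. We have an exact sequence of $N$-modules
\begin{equation}\label{eq:ses}
0\longrightarrow N\longrightarrow\tN\longrightarrow M^-\longrightarrow0,
\end{equation}
where $N$ acts on $M^-$ through its quotient $M^+$. So $\tN$ is finite over $N$, and
$N$ is finitely generated. If $M^-=0$, the lemma follows from (R5).

Suppose $M^-\neq0$. Then some charged product of positive charge is nonzero, so
$H_o\neq0$ for some $o\geq3$, and there are $\alpha,\alpha',\eta$ as in \eqref{eq:aae}.
Let $K$ be the field generated by ratios of elements of $\tN_{1,1}$. For $s$ outside
the factors of $\alpha\alpha'$, the space $\tN_{1,1}$ contains $\alpha\alpha'$,
$b_s\alpha\alpha'$ and $c_s\alpha\alpha'$. So $b_s,c_s\in K$, and in particular
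$\eta,x_i\in K$. For $s,t$ in the factors of $\alpha$, it contains $b_sc_t\eta\alpha'$
and $e_sx_i\alpha'$. So $K$ contains $b_s/b_t$, $c_s/c_t$ and $1/c_s-1/b_s$. We can
take $s\neq t$, and solving two linear equations gives $b_s,c_s\in K$. The same holds
for $\alpha'$. Thus $K=\C(b,c)$, and $\dim M=d-1$, where $d=\dim\tN=2|\Omega|+2$.

By (R5), the local cohomology of $\tN$ is concentrated in index $d$, that of the direct
summand $M^-$ of $M$ is concentrated in index $d-1$, and both lie in negative degrees.
The long exact sequence of \eqref{eq:ses} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (i) is in Proposition \ref{prop:ini}. Let $\cS$ be the $\C[\lambda]$-span of the
polynomials $\lambda^{-k}F(p,\lambda q,b,c)$, where $F\in S$ is homogeneous and
divisible by $q^k$. This Rees algebra is flat over $\C[\lambda]$, with
$\cS[\lambda^{-1}]\cong S[\lambda^{\pm1}]$ and $\cS/\lambda\cS\cong N$. It is finitely
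generated because $N$ is. By Lemma \ref{lem:N}, $S$ is Cohen--Macaulay and its Hilbert
series has negative degree. By (R5), part (ii) will follow once $\Spec S$ has rational
singularities away from the vertex.

The locus where this fails is a closed cone, stable under the torus $(\C^*)^\Omega$.
The torus acts on the coordinates $t_I$ with distinct characters. If the locus contains
a nonzero point, it therefore contains a coordinate point $\zeta$, with $t_I=1$ for one
$I$ and all other coordinates zero.

Distinct $0/1$ vectors are vertices of their convex hull, so $\zeta$ lies on the cone
$\Spec\C[pH]$ over $Y$. Setting $q=0$ maps $\cS$ to $\C[pH][\lambda]$, and evaluating
at $\zeta$ then gives a section of $\Spec\cS\to\Spec\C[\lambda]$. For $\lambda\neq0$
its value is $\zeta$. For $\lambda=0$ it is a point of $\Spec N$ where $pb^I\neq0$.
Since $pb^I\tN\subseteq N$, the rings $N$ and $\tN$ agree after inverting $pb^I$. By
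Lemma \ref{lem:tN} and (R2), $\Spec\cS$ has rational singularities near this point, and
hence at a general point of the section. So $\Spec S$ has a rational singularity at
$\zeta$, a contradiction. This proves (ii).

Apply (R2) to the deformation of $Z$ to its tangent cone. It shows that $Z$ has
rational singularities near the origin. The scaling $\ell_I\mapsto\lambda^{|I|}\ell_I$
preserves $Z$ and contracts it to the origin, so $Z$ has rational singularities
everywhere. The same is then true of $\sigma_3\cap U=\C^\Omega\times Z$. The group
$\prod_i\mathrm{GL}_{r_i}$ preserves $\sigma_3$, and its translates of $U$ cover
$\PP(V)$. This proves (iii).
\end{proof}

\section{Tree models with three hidden states}\label{sec:tree}

Let $T$ be a tree with leaves $[n]$, and let each inner node $v$ carry a hidden
variable with $k_v$ states. The \textit{general Markov model} consists of the leaf
marginals of the distributions that factor into one matrix for each edge of $T$. Let
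$\mathcal{V}_T\subseteq\PP(V)$ be its Zariski closure. For a star with centre $v$ this
is $\sigma_{k_v}$. To pass to other trees we use the quotient construction of Draisma
and Kuttler \cite{DK}.

\begin{thm}\label{th:tree}
If $k_v\leq3$ for every inner node $v$, then $\mathcal{V}_T$ has rational
singularities. This holds for every tree $T$ and all $r_1,\ldots,r_n$.
\end{thm}
\begin{proof}
Assign $\C^{r_i}$ to the edge at the leaf $i$. Assign $\C^3$ to one end of each inner
edge and its dual to the other end. For an inner node $v$, let $Y_v$ be the affine cone
over $\sigma_{k_v}$ in the tensor product of the spaces at $v$. Contraction along the
inner edges is a map $\psi:\prod_vY_v\to V$. Every $k_u\times k_v$ matrix factors
through $\C^3$, and positive matrices are Zariski dense. So the closure of the image of
$\psi$ is the cone over $\mathcal{V}_T$.

One copy of $\mathrm{GL}_3$ acts at each inner edge. By the first fundamental theorem,
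the invariants on the ambient tensor spaces are spanned by complete contractions of
copies of the node tensors along the inner edges. Such a contraction pattern is a
covering of the tree of inner nodes, and hence a disjoint union of copies of that tree.
So the coordinates of $\psi$ generate the invariants. By reductivity this remains true
on $\prod_vY_v$. Thus $\psi$ is the quotient map onto the cone over $\mathcal{V}_T$.

Where a given coordinate of $\psi$ is nonzero, no node tensor is zero. Each
$Y_v\setminus\{0\}$ has rational singularities: it is smooth for $k_v=1$, the case
$k_v=2$ is \cite[Theorem 7.10]{MOZ}, and the case $k_v=3$ is Theorem \ref{th:main}.
Apply (R1) on these invariant affine open sets, and once more to the scalar action of
$\C^*$. This gives the result on an open cover of $\mathcal{V}_T$.
\end{proof}

\end{document}
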